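\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,dsfont,algorithm,algpseudocode}

\newcommand{\ep}{\hfill $\blacksquare$}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Predictive Bandits with Uncalibrated Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a predictive bandit, the decision maker may pay to measure arms before playing one. We study a general form of this problem. In each of $T$ rounds, up to $m$ of $K$ independent arms can be measured adaptively. Measurements take values in an arbitrary space. The way they predict rewards is unknown, differs from arm to arm, and can be learnt only by playing. Our only structural assumption is that the superlevel sets of the conditional mean rewards belong to a known class $\cH$. For every $\cH$, we determine the minimax regret as a function of $K$, $m$ and $T$, up to logarithmic factors. There are exactly three regimes: $\sqrt{KT}$ if $\cH$ has a finite one-sided star number, $\sqrt{mKT}$ if it only has a finite VC dimension, and $T$ otherwise. In particular, if one only knows that a larger measurement is better news, learning the best adaptive measurement policy is essentially no harder than a classical bandit problem. This holds with no smoothness assumption, although the same monotone model has regret $T^{2/3}$ when the arms share their context.
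\end{abstract}

\section{Introduction}

We study predictive bandits in which the decision maker does not know how to read her measurements. Predictive bandits were introduced by Lindst{\aa}hl, Proutiere and Johnsson \cite{lpj}: before playing one of $K$ independent arms, one may pay for a noisy look at the reward that an arm is about to deliver. Their analysis covers Bernoulli rewards, one measurement per round, and binary symmetric noise of known level. They leave open the case of several measurements per round, and that of contextual bandits where the learner selects the parts of the context she observes.

Both questions meet the same obstacle once measurements are richer than a noisy bit. Probing a radio channel returns a signal strength, or a vector of statistics. One may know that a stronger signal is better news without knowing what it is worth, and the same value may be worth different amounts on different channels. To decide whether another measurement justifies its cost, or which of two measured arms to play, one needs the conditional mean reward $f_k(z)$ of each arm $k$ given its measurement $z$. These functions are nonparametric, and a reward is seen only for the arm that is played. Even a monotone function of one variable can be estimated from $N$ samples only at rate $N^{-1/3}$. Accordingly, two arms with monotone rewards and a shared scalar context have minimax regret of order $T^{2/3}$ \cite{cs}.

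We show that this obstacle disappears when the arms are independent, as they are in \cite{lpj}. We allow up to $m$ adaptive measurements per round, with any known costs. We assume only that the sets $\{f_k>v\}$ belong to a known class $\cH$. Let $d$ be the VC dimension of $\cH$, let $s$ be its one-sided star number (defined in Section \ref{sec:model}), and let $r=\min(m,s)$. We make three contributions.\\
(a) We prove that every algorithm has worst-case regret $\Omega(\min\{T,\sqrt{(rK+d)T}\})$.\\
(b) We give an algorithm with regret $\tilde O(\sqrt{rdKT})$ for bounded costs. It needs no knowledge of the distribution of the measurements, and no smoothness or margin condition. It plans on the ranks of the measurements, which makes its own exploration probabilities exactly known.\\
(c) We deduce that every class $\cH$ has one of the three minimax rates $\sqrt{KT}$, $\sqrt{mKT}$ and $T$. Monotone scalar measurements are in the first regime. Single-index rewards in $\mathbb{R}^n$, with an unknown direction and an unknown monotone link for each arm, are in the second. When $m=K$, we also obtain the exact dependence on $n$: the minimax regret is $K\sqrt{nT}$, up to a factor $\sqrt{\log T}$.

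\section{Related Work}

The results of \cite{lpj} are instance-specific, whereas ours are minimax. With exact measurements and known distributions, choosing what to measure is Pandora's box problem \cite{weitzman}, here with optional inspection \cite{doval}. Learning such probing problems was studied in \cite{agnz}. Regret $\tilde O(\sqrt{KT})$ was obtained for Pandora's box in \cite{liu}, and recently for broad families of problems in \cite{hu,zhuo,harada}. In these results the payoff is a {\it known} function of the observed values, so only their distributions must be learnt. In our problem this function is unknown, and measuring an arm says nothing about it. Costly observations with unknown rewards were studied for finite alphabets in \cite{atan}.

The closest work on unknown reward functions concerns contexts that are free and shared by the arms. Chatterjee and Sen \cite{cs} established the rate $T^{2/3}$ for monotone rewards. Ma and Cai \cite{macai} treated single-index rewards with arm-specific links, under smoothness and margin conditions, and obtained nonparametric rates. Regret of order $\sqrt T$ is known when all arms have the same monotone link \cite{kang}, in which case arms can be compared without learning it. That independence can make complex decision rules easy to learn was shown in \cite{guo}, for known payoffs and fully observed samples.

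Several of our tools are borrowed. Describing a policy by its marginal allocation probabilities is the reduced form of auction theory \cite{border}, and mechanisms that act on ranks appear in \cite{hartline}. The independence of sequential ranks is classical \cite{bn}. Our exploration rule and our induction over epochs follow the pattern of \cite{monster,falcon}. Our estimator combines implicit exploration \cite{kocak} with multiaccuracy tests \cite{hkrr}. The idea that tests on level sets can replace full calibration also underlies \cite{okk}. The star number was introduced in \cite{hy} and used for contextual bandits in \cite{frsx}; we need its version centered at the empty set.

\section{Models and Preliminaries}\label{sec:model}

There are $K\ge2$ arms and a known horizon $T\ge2$. In round $t$, arm $k$ generates a pair $(Z_k(t),X_k(t))\in\cZ\times[0,1]$, made of a measurement and a reward. Here $\cZ$ is a standard Borel space. The pairs are independent across arms and i.i.d.\ across rounds. Their laws $\nu=(\nu_1,\dots,\nu_K)$ are unknown. We write $\theta_k=\E[X_k]$ and $f_k(z)=\E[X_k\mid Z_k=z]$. The letter $C$ denotes positive universal constants that may change from line to line.

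\head{Measurements.} In each round, the decision maker measures at most $m\in[K]$ distinct arms, one after the other. Each choice, including that of stopping, may depend on the values seen so far. She pays a known cost $c(S)\in[0,c_{\max}]$, where $S$ is the set of measured arms. She then plays one arm, measured or not, and observes the reward of that arm only. For $m=K$ and $c\equiv0$, this is a contextual bandit with independent arm features.

\head{Prior knowledge.} We are given a class $\cH$ of measurable subsets of $\cZ$, containing $\emptyset$ and $\cZ$. An {\it instance} is any $\nu$ such that
\[
\{z:f_k(z)>v\}\in\cH\qquad\text{for all }k\in[K],\ v\in\mathbb{R}.
\]
This condition is preserved when each $f_k$ is composed with its own increasing bijection of $[0,1]$, which is why we call the measurements uncalibrated. As is customary in VC theory, we take for granted the measurability of unions, suprema and selections over $\cH$.

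Let $d$ be the VC dimension of $\cH$. Its {\it one-sided star number} $s$ is the supremum of the sizes of the finite sets $F\subset\cZ$ such that every singleton of $F$ equals $A\cap F$ for some $A\in\cH$. Thus $1\le d\le s\le\infty$. We put $r=\min(m,s)$. Here are some examples.

\begin{center}
\begin{tabular}{llcc}
\hline
Functions $f_k$ & Class $\cH$ & $d$ & $s$\\
\hline
nondecreasing on $\mathbb{R}$ & upper half-lines & $1$ & $1$\\
arbitrary on $n$ symbols & all subsets & $n$ & $n$\\
unimodal on $\mathbb{R}$ & intervals & $2$ & $\infty$\\
$\phi_k(\langle v_k,z\rangle)$ on $\mathbb{R}^n$, $n\ge2$, $\phi_k$ monotone & half-spaces & $n+1$ & $\infty$\\
\hline
\end{tabular}
\end{center}
The model of \cite{lpj} is a special case of the first line, with $m=1$.

\head{Static policies.} A static policy $u$ is a possibly randomized rule for the decisions of one round. Let $c^u$ be its expected cost, $p_k^u$ the probability that it measures arm $k$, and $b_k^u$ the probability that it plays $k$ without measuring it. Let $q_k^u(z)$ be the probability that it measures and plays $k$, given $Z_k=z$. By independence of the arms, $q_k^u\le p_k^u$, and the average net reward of $u$ is
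\begin{equation}\label{eq:value}
\mu(u)=\sum_k\big(b_k^u\theta_k+\E[q_k^u(Z_k)f_k(Z_k)]\big)-c^u .
\end{equation}
Moreover, $\sum_kp_k^u\le m$ and $\sum_k(b_k^u+\E[q_k^u(Z_k)])=1$. We let $\mu^\star=\sup_u\mu(u)$, the supremum being over all static policies. The candidates for an optimal policy form a very large class. Already for two monotone arms, the decision regions $\{f_1(z_1)>f_2(z_2)\}$ shatter every finite subset of the diagonal.

\head{Online learning algorithms and their regret.} An algorithm $\pi$ bases each decision on all earlier observations. If it measures the set $S_t$ and plays arm $a_t$ in round $t$, its regret is
\[
R^\pi_\nu(T)=T\mu^\star-\E\sum_{t=1}^T\big(X_{a_t}(t)-c(S_t)\big).
\]
The minimax regret is $R^\star(T)=\sup_c\inf_\pi\sup_\nu R_\nu^\pi(T)$, where $c$ ranges over costs with $c_{\max}\le1$.

\section{Regret Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $c\equiv0$. For every class $\cH$ and every algorithm $\pi$,
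\[
\sup_\nu R_\nu^\pi(T)\ge\frac1C\min\Big\{T,\sqrt{(rK+d)T}\Big\}.
\]
If $\cH$ is the class of half-spaces of $\mathbb{R}^n$, $n\ge2$, then also $\sup_\nu R_\nu^\pi(T)\ge\frac1C\min\{T,m\sqrt{nT}\}$.
\end{theorem}

The factor $r$ has a simple meaning. A policy that measures $m$ arms can profit from favorable events of probability $1/m$, since one of them occurs in a constant fraction of the rounds. If such an event can be hidden in $r$ different places, the learner must search all of them on every arm. With monotone measurements there is only one place to look, namely the top of the range.

\step{Proof of Theorem \ref{thm:lower}.} All rewards are Bernoulli. We reveal all $K$ measurements to the learner in every round, which can only help her.

\step{Step 1. Shattered sets.} Take $D\le d$ points shattered by $\cH$, and let $Z_1$ be uniform on them. Let $\Delta=\frac18\min\{1,\sqrt{D/T}\}$. Set $f_1=\frac12-\Delta+2\Delta\one_A$, where $A\in\cH$ has a uniformly random trace on these points, and set $f_k=\frac12$ for $k\ge2$. The optimal policy plays arm 1 exactly when $Z_1\in A$, and each mistake costs $\Delta$. Consider two traces that differ at one point. Even if all past rewards are revealed, the KL divergence between the laws of the observations is at most $18\Delta^2T/D\le1/2$. By Pinsker's inequality, a mistake has probability at least $1/4$ in each round. The regret is thus at least $\Delta T/4$. Taking $D=\min(d,T)$ gives the bound $\min\{T,\sqrt{dT}\}/32$.

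\step{Step 2. Hidden rare events.} Suppose that there are $D$ disjoint groups of $\kappa\le m$ points, such that every choice of one point per group is the trace of a member of $\cH$ on these $\kappa D$ points. Let $\ell$ be an integer with $100\le\kappa\ell\le K$. Assume that $T\ge\kappa D$, and that $D=1$ or $\ell=1$. We show that some instance has regret at least
\begin{equation}\label{eq:planted}
\Delta T/4,\qquad\text{where }\Delta=\tfrac1{400}\min\big\{1,\sqrt{\kappa^2\ell D/T}\big\}.
\end{equation}
Let every $Z_k$ be uniform on the $\kappa D$ points, and form $\kappa$ disjoint teams of $\ell$ arms. A {\it sector} is a pair (team, group). In each of the $\kappa D$ sectors, independently, hide one of its $\kappa\ell$ pairs (arm, point), chosen uniformly. The mean reward is $\frac12+\Delta$ on hidden pairs and $\frac12$ on all other pairs. Since $D=1$ or $\ell=1$, each team has one arm with a hidden point in every group, and the other arms have no hidden point. This is therefore an instance, with $f_k=\frac12+\Delta\one_{A_k}$ and $A_k\in\cH$. Measuring the $\kappa$ special arms shows that
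\[
\mu^\star\ge\tfrac12+\Delta\big(1-(1-1/\kappa)^\kappa\big)\ge\tfrac12+0.6\Delta .
\]

Say that a round belongs to a sector if the played arm and its measurement form one of its pairs. Call the round a {\it hit} if this pair is hidden. Put $N^\ast=\lceil10T/(\kappa D)\rceil\le11T/(\kappa D)$. A hit is {\it early} if it is among the first $N^\ast$ rounds belonging to its sector, and {\it late} otherwise.

At the start of any round, at most $\kappa D/10$ sectors have already had $N^\ast$ rounds. In each of them, the hidden arm shows the hidden point with probability $1/(\kappa D)$. The expected number of late hits is therefore at most $T/10$.

For early hits we use the change of measure of \cite{acfs}. Fix a sector and the hidden pairs of all other sectors. For a pair $y$ of this sector, let $N_y$ count the plays of $y$ in the first $N^\ast$ rounds belonging to it, so that $\sum_yN_y\le N^\ast$. Let $\E_y$ refer to the process where $y$ is hidden, and $\E_0$ to the process where nothing is hidden in this sector. Stop both processes after these $N^\ast$ rounds, or at time $T$. The KL divergence from the second to the first is at most $4\Delta^2\E_0N_y$. Hence
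\[
\E_yN_y\le\E_0N_y+N^\ast\Delta\sqrt{2\E_0N_y}.
\]
Average over $y$, use Jensen's inequality, and sum over sectors. The expected number of early hits is at most
\[
11T\Big(\frac1{\kappa\ell}+\Delta\sqrt{\frac{22T}{\kappa^2\ell D}}\Big)\le0.24\,T.
\]
The learner's expected total reward is thus at most $T/2+0.34\Delta T$, which proves \eqref{eq:planted}.

\step{Step 3. Choice of the parameters.} If $K<200$, then $rK$ is bounded and Step 1 proves the first claim. Otherwise, combine Step 1 with \eqref{eq:planted} for $D=1$, $\kappa=\min(r,T)$ and $\ell=\lfloor K/\kappa\rfloor$. The required points exist because $\kappa\le s$, and we have $\kappa\ell\ge K/2$.

For half-spaces, the second claim follows from the first if $m<100$ or $T<m$. Otherwise, take $\kappa=m$, $\ell=1$ and $D=\min(\lfloor n/2\rfloor,\lfloor T/m\rfloor)$. Let group $i$ consist of $m$ distinct unit vectors in the plane of coordinates $2i-1$ and $2i$. If $v$ is the sum of one vector from each group, then $\{z:\langle v,z\rangle\ge1\}$ contains exactly the chosen vectors. So \eqref{eq:planted} applies.\ep

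\section{Algorithms}

We now assume that $d<\infty$, and present RAnked Measurement Planning (RAMP). Its starting point is formula \eqref{eq:value}. An optimal policy plays an arm more often when $f_k$ is larger, so its function $q_k^u$ is a mixture of indicators of superlevel sets. To evaluate such a policy, it suffices to know the integrals of $f_k$ over the sets of $\cH$. These can be estimated at the parametric rate, although $f_k$ cannot.

Estimating these integrals from the played arms requires importance weights. However, the probability of playing an arm depends on the unknown laws of the other arms. RAMP removes this dependence by acting only on the ranks of the measurements, whose law is known.

Throughout, we write
\[
L=\log T,\qquad J=\lfloor\log_2(m/r)\rfloor,\qquad\Lambda=J+1,\qquad\bar x=\lceil Tx\rceil/T .
\]
The intervals $((i-1)/T,i/T]$, $i\in[T]$, are called {\it cells}. To each measurement $Z$, RAMP appends an independent uniform variable $\xi\in[0,1]$. We let $W=(Z,\xi)$, we denote by $P_k$ its law for arm $k$, and we write $P_k[\varphi]=\int\varphi\,dP_k$. A set $A\subset\cZ$ is identified with $A\times[0,1]$. Static policies may use $\xi$ as internal randomness, so \eqref{eq:value} still holds with $q_k^u$ a function of $W$.

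\subsection{Ranking the measurements}

\noindent{\bf Tiers.} RAMP first measures each arm $T_0=\lceil mdL\rceil$ times. This takes $\lceil K/m\rceil T_0\le4KdL$ rounds, in which it plays arbitrary arms. Let $\hat P^0_k$ be the resulting empirical law. Put $\cE_{k,0}=\cZ\times[0,1]$, $\cE_{k,J+1}=\emptyset$, and for $1\le j\le J$,
\begin{equation}\label{eq:tiers}
\cE_{k,j}=\{\xi\le2^{-j}\}\cup\bigcup\big\{A\in\cH:\hat P_k^0(A)\le2^{-j}/r\big\}.
\end{equation}
These sets decrease with $j$. The {\it tier} of $w$ is the largest $j$ such that $w\in\cE_{k,j}$. High tiers locate the rare events of $\cH$. They serve only to remove the factor $m$ when $s$ is small; if $s>m/2$, there is a single tier.

\head{Keys.} Let $\cG$ be the set of functions $g:\cZ\to\{0,1/T,\dots,1\}$ whose superlevel sets all belong to $\cH$. Note that $\bar f_k\in\cG$. Given a {\it score} $g\in\cG$, the {\it key} of $w=(z,\xi)$ is the triple $(\text{tier of }w,\ g(z),\ \xi)$. Keys are compared lexicographically. We denote by $\cA_k$ the class made of the members of $\cH$, and of all sets $\{w:\text{the key of }w\text{ is in }I\}$, where $g\in\cG$ and $I$ is an interval of keys.

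\head{Rank rules.} Consider an auxiliary problem in which measuring an arm returns an independent uniform {\it rank} $x\in(0,1]$. A {\it rank rule} $\rho$ is a static policy for this problem that looks only at the cells of the ranks. As in Section \ref{sec:model}, it has an expected cost $c^\rho$ and probabilities $b_k$ and $p_k$. We denote by $\psi_k(x)$ the probability that it measures and plays $k$, given that the rank of $k$ is $x$. All these quantities are known, and they range over a polytope. We will use the norm
\[
\|\psi\|=\sum_k\int_0^1\sup_{y\ge x}|\psi_k(y)|\,dx .
\]

\subsection{Planning, playing and estimating}

After the initial phase, RAMP runs in epochs $e=1,2,\dots$ of $T_e=2^e$ rounds. At the start of an epoch, it holds for each arm an estimate $\hat\theta_k$, a score $g_k\in\cG$, and a {\it profile} $h_k:(0,1]\to[0,1]$, which estimates the mean reward at each rank. The profile is constant on cells. It is nonincreasing on each of at most $\Lambda$ {\it blocks}, which are runs of consecutive cells partitioning $(0,1]$.

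\head{Planning.} Define
\[
\delta_e=\Lambda^3\sqrt{rdKL/T_e},\qquad\varepsilon_e=\frac{\delta_e}{3K\Lambda},\qquad\omega(x)=\min\{1/\bar x,2^J\}.
\]
RAMP selects a rank rule $\rho_e$ that solves
\begin{equation}\label{eq:plan}
\begin{aligned}
\max_\rho\quad&\sum_k\Big(b_k\hat\theta_k+\int_0^1h_k\psi_k\Big)-c^\rho+\varepsilon_e\sum_k\Big(\log b_k+\log p_k+\int_0^1\omega\log\psi_k\Big)\\
\text{s.t.}\quad&\|\psi\|\le2C_0r ,
\end{aligned}
\end{equation}
where $C_0\ge1$ is a universal constant fixed after Lemma \ref{lem:regular}. This is a concave program on a compact set. The uniform mixture of the $2K$ rules ``play $k$'' and ``measure and play $k$'' is feasible and has a finite objective. So a maximizer exists, and all its $b_k$, $p_k$ and $\psi_k(x)$ are positive.

We choose a maximizer for which each $\psi_k$ is nonincreasing on each block. This is possible because relabeling cells turns a rank rule into a rank rule. Sorting $\psi_k$ within a block does not increase $\|\psi\|$, and by the rearrangement inequality it does not decrease the objective.

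\head{Playing.} RAMP runs $\rho_e$ in every round of the epoch. When it measures arm $k$ for the $i$-th time in the epoch, it gives the rule the rank
\begin{equation}\label{eq:rank}
U_{k,i}=(R_{k,i}+\zeta_{k,i})/i .
\end{equation}
Here $R_{k,i}$ is the number of earlier measurements of $k$ in the epoch that have a larger key, for the score $g_k$. The variable $\zeta_{k,i}$ is drawn independently and uniformly in $(0,1]$.

\head{Estimating.} The new estimates use only the epoch that has just ended. We let $\hat\theta_k$ be the average reward of the plays of $k$ without measurement. Now fix $k$, and let $W_1,\dots,W_N$ be its measurements, with ranks $U_i$ and rewards $X_i$. Let $Y_i\in\{0,1\}$ indicate whether $k$ was played in the round of its $i$-th measurement, and put $\gamma_i=\psi_k(U_i)/p_k$. For $A\in\cA_k$ and $\tau\in\{1,\frac12,\frac13,\dots,\frac1T\}$, define
\[
\Phi(A,\tau,g)=\sum_{i\le N}\one_A(W_i)\frac{Y_i(X_i-g(Z_i))}{\gamma_i+\tau},\qquad
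B(A,\tau)=\sum_{i\le N}\one_A(W_i)\frac{\tau}{\gamma_i+\tau}+\frac{dL}\tau .
\]
The new score is
\begin{equation}\label{eq:score}
g_k\in\arg\min_{g\in\cG}\ \max_{A,\tau}\ \frac{|\Phi(A,\tau,g)|}{B(A,\tau)} .
\end{equation}
The minimum is attained, as $\cG$ has finitely many restrictions to the sample. Finally, sort the sample by decreasing key for the new score. The new profile $h_k(x)$ is the score of the $\lceil N\bar x\rceil$-th point, and the tier of this point determines the block of $x$. An estimate with no data is set to zero, with a single block. Algorithm \ref{alg:ramp} summarizes the procedure.

\begin{algorithm}[h]
\caption{RAMP}\label{alg:ramp}
\begin{algorithmic}[1]
\State Measure each arm $T_0$ times, and form the tiers \eqref{eq:tiers}.
\State Set $\hat\theta_k=0$, $g_k=0$ and $h_k=0$ for all $k$.
\For{$e=1,2,\dots$, until $T$ rounds have been played}
\State Compute $\rho_e$ from \eqref{eq:plan}.
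\State Run $\rho_e$ for $2^e$ rounds on the ranks \eqref{eq:rank}.
\State Update $\hat\theta_k$, the score $g_k$ by \eqref{eq:score}, and the profile $h_k$, for all $k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every class $\cH$ with $d<\infty$, every cost function and every instance $\nu$,
\[
R_\nu^{\rm RAMP}(T)\le C\Lambda^3\sqrt{rdKT\log T}+Cc_{\max}\,dK\log T,
\]
where $r=\min(m,s)$ and $\Lambda=1+\lfloor\log_2(m/r)\rfloor$.
\end{theorem}

The proof is given in Appendix \ref{app}. Together with Theorem \ref{thm:lower} and the trivial bound $R^\star(T)\le2T$, it classifies all classes $\cH$.

\begin{corollary}\label{cor}
Let $T\ge K$.
\begin{itemize}
\item[(i)] If $s<\infty$, then $\frac1C\sqrt{KT}\le R^\star(T)\le Cs\log^3(2m)\sqrt{KT\log T}$.
\item[(ii)] If $d<\infty$ and $s=\infty$, then $\frac1C\min\{T,\sqrt{mKT}\}\le R^\star(T)\le C\min\{T,\sqrt{dmKT\log T}\}$.
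\item[(iii)] If $d=\infty$, then $T/C\le R^\star(T)\le2T$.
\end{itemize}
\end{corollary}

For monotone measurements, case (i) applies with $s=1$. Up to logarithmic factors, the rate is then the one known for Pandora's box with exact observations \cite{liu}, although the noise is now unknown and specific to each arm. Unimodal measurements fall in case (ii), and are harder by a factor $\sqrt m$. For single-index rewards with $m=K$, we have $\Lambda=1$. Theorems \ref{thm:lower} and \ref{thm:upper} then show that $R^\star(T)$ is of order $\min\{T,K\sqrt{nT}\}$, up to a factor $\sqrt{\log T}$.

\section{Conclusion}

With independent arms, a decision maker can learn which measurements to buy and how to act on them with regret $\tilde O(\sqrt T)$, even when she cannot learn what each measurement is worth at the corresponding rate. This is possible exactly when the superlevel sets have finite VC dimension. The one-sided star number then decides whether the measurement budget has a polynomial effect on the regret. Two questions remain open. Our bounds can differ by a factor of up to $\sqrt d$, besides logarithms. Our results are also purely statistical: we have not bounded the running time of steps \eqref{eq:plan} and \eqref{eq:score}.

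\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app}

We first identify a family of regular policies, which contains a nearly optimal policy and the policies planned by RAMP. We then show that the planning step explores enough for every regular policy that looks good (Lemma \ref{lem:plan}), and that this exploration yields accurate estimates (Lemma \ref{lem:accuracy}). An induction over epochs concludes the proof.

A round has regret at most $1+c_{\max}$. The initial phase therefore contributes at most $(1+c_{\max})\min\{T,4KdL\}$, which is within the claimed bound. For the same reason, we may assume that $T\ge\max(3,K,T_0)$. Then $L\ge1$ and
\begin{equation}\label{eq:J}
1/T\le r/m\le2^{-J}<2r/m .
\end{equation}
``With high probability'' (w.h.p.) means with probability at least $1-T^{-10}$. Union bounds over polynomially many cases in $T$ are absorbed in the constants $C$. We use two facts.
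\begin{itemize}
\item[(F1)] Suppose that a class of sets has at most $\Pi$ traces on any $2N$ points, and let $\hat P$ be the empirical law of $N$ independent draws from $P$. With probability at least $1-\delta$, every set $A$ of the class satisfies $|\hat P(A)^{1/2}-P(A)^{1/2}|\le2\sqrt{\log(8\Pi/\delta)/N}$. This follows from the two relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl}. For VC dimension $d$, Sauer's lemma gives $\Pi\le(2N+1)^d$.
\item[(F2)] The set of $x\in[0,a]$ such that $\sqrt x$ lies in a given interval of length $\ell$ has Lebesgue measure at most $2\ell\sqrt a$.
\end{itemize}

\subsection{Tiers and regular policies}

The {\it scale} of a set $A$ is $a_k(A)=2^{-j}$, where $j\le J$ is the largest index such that $A\subset\cE_{k,j}$.

\begin{lemma}\label{lem:tiers}
W.h.p., for all $k$, all $j\le J$ and all $A\in\cH$,
\[
2^{-j}\le P_k(\cE_{k,j})\le C2^{-j},\qquad a_k(A)\le Cr\big(P_k(A)+1/m\big).
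\]
\end{lemma}

\noindent{\it Proof.} If $J=0$, this follows from \eqref{eq:J}. Let $J\ge1$, so that $r=s$. The lower bound comes from the set $\{\xi\le2^{-j}\}$.

On a finite sample, any union of members of $\cH$ agrees with a union of at most $s$ of them. Indeed, each member of a minimal subcover contains a sample point that lies in no other member. The union in \eqref{eq:tiers} thus has empirical measure at most $2^{-j}$. Moreover, the class of all unions of members of $\cH$ has VC dimension at most $s$: if a union cuts out a singleton, so does one of its members. By (F1) and \eqref{eq:J}, $P_k(\cE_{k,j})\le C(2^{-j}+sL/T_0)\le C2^{-j}$.

Now let $a_k(A)=2^{-j}$. If $j=J$, use \eqref{eq:J}. Otherwise $A\not\subset\cE_{k,j+1}$, so $2^{-j}<2r\hat P_k^0(A)$. By (F1), $\hat P_k^0(A)\le2P_k(A)+C/m$.\ep

\medskip
From now on, we condition on an initial phase for which Lemma \ref{lem:tiers} holds. For a given score $g$, an {\it upper set} is a set $\{w:\text{the key of }w\text{ is in }I\}$ with $I$ upward closed. It has the form
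\[
\cE_{k,j+1}\cup\Big(\cE_{k,j}\cap\big(A\cup(A'\cap\{\xi\in I'\})\big)\Big),
\]
where $A,A'\in\cH$ and $I'$ is a half-line. Every member of $\cA_k$ is in $\cH$ or is a difference of two upper sets. Consequently,
\begin{equation}\label{eq:traces}
\{A\cap A':A,A'\in\cA_k\}\text{ has at most $T^{Cd}$ traces on any $2T$ points.}
\end{equation}

In epoch $e$, let $Q_k(w)$ be the probability that a draw from $P_k$ has a key at least that of $w$. The law of the key has no atoms. Hence $Q_k$ is uniform under $P_k$, and every upper set $F$ equals $\{Q_k\le P_k(F)\}$ almost surely. Let $u_e$ be the static policy that runs $\rho_e$ on the true ranks $Q_k(W_k)$. With $b_k,p_k,\psi_k$ those of $\rho_e$, define for any static policy $u$
\begin{align*}
\hat\mu_e(u)&=\sum_k\big(b_k^u\hat\theta_k+P_k[q_k^u\,h_k(Q_k)]\big)-c^u,\\
\Gamma_e(u)&=\sum_k\Big(\frac{b_k^u}{b_k}+\frac{p_k^u}{p_k}+P_k\Big[q_k^u\,\frac{\omega(Q_k)}{\psi_k(Q_k)}\Big]\Big).
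\end{align*}
The first quantity is the estimated value of $u$. The second is large when $\rho_e$ collects little of the data needed to evaluate $u$.

We say that $u$ is {\it $M$-regular} if each $q_k^u$ is almost surely a finite sum $\sum_{A\in\cA_k}\lambda_{k,A}\one_A$ with nonnegative weights, such that
\[
\sum_A\lambda_{k,A}\le\Lambda p_k^u\quad\text{for all }k,\qquad\text{and}\qquad\sum_{k,A}\lambda_{k,A}\,a_k(A)\le M .
\]

\begin{lemma}\label{lem:regular}
(i) There is a $Cr$-regular policy $u^\circ$ with $\mu(u^\circ)\ge\mu^\star-1/T$.\\
(ii) In any epoch, for any $M$-regular policy $u$, there is a rank rule with cost $c^u$, probabilities $b_k^u$ and $p_k^u$, and functions $\psi^u_k(x)=P_k[q_k^u\mid\bar Q_k=\bar x]$. It satisfies $\|\psi^u\|\le CM$.\\
(iii) The policy $u_e$ is $(4C_0+2)\Lambda r$-regular.
\end{lemma}

\noindent{\it Proof.} (i) Replace the reward of each arm by $\bar f_k(Z_k)$. This raises the value of every policy by an amount in $[0,1/T]$. In the new problem, a policy loses nothing by seeing only $\bar f_k(Z_k)$, since it can redraw $W_k$ from its conditional law. The problem is then finite. Let $u^\circ$ be optimal for it, so that $\mu(u^\circ)\ge\mu^\star-1/T$.

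View $q=q_k^{u^\circ}$ as a function of $\bar f_k$. Suppose that $q(y)>q(y')$ for two values $y<y'$ of positive probability. Let the policy misread $y$ as $y'$, and $y'$ as $y$, each on an event of the same small probability $\epsilon$. The law of its readings is unchanged, and its value increases by $\epsilon(y'-y)(q(y)-q(y'))$. This contradicts optimality, so $q$ is nondecreasing on the values of positive probability. It is therefore almost surely a nonnegative combination of indicators of sets $\{\bar f_k\ge y\}\in\cH$, with total weight at most $p_k^{u^\circ}$. By Lemma \ref{lem:tiers},
\[
\sum_{k,A}\lambda_{k,A}\,a_k(A)\le Cr\sum_k\big(P_k[q_k^{u^\circ}]+p_k^{u^\circ}/m\big)\le Cr .
\]

(ii) On reading the rank $x$ for arm $k$, the rule draws $W$ from $P_k$ conditioned on $\bar Q_k=\bar x$, and passes it to $u$. The inputs of $u$ then have their true law, which gives the stated quantities. A set $A$ of scale $2^{-j}$ contributes at most $\lambda_{k,A}$ to $\psi_k^u(x)$. It contributes nothing when $x>P_k(\cE_{k,j})+1/T$, and this threshold is at most $C2^{-j}$. Summing over $k$ and $A$ gives $\|\psi^u\|\le CM$.

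(iii) We have $q_k^{u_e}=\psi_k(Q_k)$. Since $\psi_k$ is nonincreasing on each block, $\psi_k=\sum_I\lambda_{k,I}\one_I$ with nonnegative weights, where $I$ ranges over the initial runs of cells of the blocks. For one block, the weights add up to the first value of $\psi_k$, which is at most $p_k$. Also for one block, $\sum_I\lambda_{k,I}\one(x\le\sup I)\le\sup_{y\ge x}\psi_k(y)$ for every $x$. Integrating and summing over blocks, we get
\begin{equation}\label{eq:layers}
\sum_I\lambda_{k,I}\le\Lambda p_k,\qquad\sum_{k,I}\lambda_{k,I}\sup I\le\Lambda\|\psi\|\le2C_0\Lambda r .
\end{equation}
The set $\{Q_k\in I\}$ belongs to $\cA_k$. Outside $\cE_{k,j}$ we have $Q_k\ge2^{-j}$, so this set is contained in $\cE_{k,j}$ whenever $j\le J$ and $\sup I<2^{-j}$. By \eqref{eq:J}, its scale is at most $2\sup I+2r/m$. The claim follows from \eqref{eq:layers} and $\sum_kp_k\le m$.\ep

\medskip
The constants in (i) and (ii) do not depend on $C_0$. We fix $C_0\ge1$ to be at least their product, so that $\|\psi^{u^\circ}\|\le C_0r$ in every epoch. We now call a policy {\it regular} if it is $C\Lambda r$-regular, for a fixed $C$ large enough to cover $u^\circ$ and all the $u_e$. This notion does not depend on the epoch.

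\begin{lemma}\label{lem:plan}
There is $\alpha=1/(C\Lambda)\in(0,1]$ such that, for every epoch $e$ and every regular $u$,
\[
(1-\alpha)\hat\mu_e(u^\circ)+\alpha\hat\mu_e(u)+\alpha\varepsilon_e\Gamma_e(u)\le\hat\mu_e(u_e)+\delta_e .
\]
\end{lemma}

\noindent{\it Proof.} By Lemma \ref{lem:regular}(ii), we can choose $\alpha$ so that $\alpha\|\psi^u\|\le C_0r$ for all regular $u$. Mix the rank rules of $u^\circ$ and $u$ with weights $1-\alpha$ and $\alpha$. This mixture is feasible in \eqref{eq:plan}, so the derivative of the objective at $\rho_e$ in its direction is nonpositive. Since $h_k$, $\omega$ and $\psi_k$ are constant on cells, this reads
\[
(1-\alpha)(\hat\mu_e+\varepsilon_e\Gamma_e)(u^\circ)+\alpha(\hat\mu_e+\varepsilon_e\Gamma_e)(u)\le\hat\mu_e(u_e)+\varepsilon_eK\Big(2+\int_0^1\omega\Big).
\]
To conclude, use $\Gamma_e(u^\circ)\ge0$ and $\int_0^1\omega\le1+J\log2\le\Lambda$.\ep

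\subsection{Ranks and estimation}

Fix an epoch and condition on everything before it. We may draw in advance, for each arm, an infinite i.i.d.\ {\it stack} of triples $(W_i,X_i,\zeta_i)$, and use the $i$-th triple at the $i$-th measurement of that arm. Plays without measurement use separate i.i.d.\ sequences of rewards. By independence of the arms, this does not change the law of the process. We also imagine that the epoch continues forever, so that $Y_i$ is defined for all $i$. When the arm is fixed we drop the index $k$, and we write $Q_i=Q(W_i)$.

\begin{lemma}\label{lem:ranks}
(i) The ranks $U_{k,i}$ are i.i.d.\ uniform. The decisions made in successive rounds are thus i.i.d., with the law they have under $\rho_e$ in the auxiliary problem. For each arm, $(U_j)_{j<i}$ is independent of $(W_i,X_i,U_i)$.\\
(ii) Given the stack of an arm, its indicators $Y_i$ are independent Bernoulli variables with means $\gamma_i$.\\
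(iii) W.h.p., $|\sqrt{U_i}-\sqrt{Q_i}|\le C\sqrt{L/i}$ for all $i\le T$.
\end{lemma}

\noindent{\it Proof.} (i) The keys of an arm are i.i.d.\ and almost surely distinct. So $R_i$ is uniform on $\{0,\dots,i-1\}$, and $U_i$ is uniform. The vector $(U_j)_{j<i}$ depends only on the relative order of the first $i-1$ keys and on $(\zeta_j)_{j<i}$. These are independent of the unordered set of the first $i-1$ keys and of the $i$-th triple, which together determine $(W_i,X_i,U_i)$. Different arms have independent stacks.

(ii) Condition on the stack of arm $k$, and on the ranks read and decisions made before some round. The unread ranks of the other arms are still i.i.d.\ uniform. Suppose that $k$ has been measured $i-1$ times. In this round, $k$ is measured with probability $p$, and is both measured and played with probability $\psi(U_i)$. Hence $Y_i$ has mean $\psi(U_i)/p$, given the stack and $Y_1,\dots,Y_{i-1}$.

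(iii) Given $W_i$, the variable $R_i$ is binomial with parameters $i-1$ and $Q_i$. By Bernstein's inequality, w.h.p.\ $|U_i-Q_i|\le C(\sqrt{Q_iL/i}+L/i)$ for all $i\le T$. If $Q_i\ge L/i$, divide by $\sqrt{Q_i}$. Otherwise, both $U_i$ and $Q_i$ are at most $CL/i$.\ep

\begin{lemma}\label{lem:accuracy}
Suppose that epoch $e$ is completed. W.h.p., simultaneously for all regular $u$,
\[
|\hat\mu_{e+1}(u)-\mu(u)|\le C\sqrt{\Lambda^4rdL\,\Gamma_e(u)/T_e}.
\]
\end{lemma}

\noindent{\it Proof.} Fix an arm. Let $g'$, $h'$ and $Q'$ be its score, profile and true rank in epoch $e+1$. We show that w.h.p., for every $A\in\cA$, of scale $a=2^{-j}$,
\begin{equation}\label{eq:set}
\big|P[\one_A(h'(Q')-f)]\big|\le C\sqrt{\frac{a\,dL}{T_e}\Big(\frac{\Lambda^2}p+P\Big[\one_A\frac{\omega(Q)}{\psi(Q)}\Big]\Big)} .
\end{equation}

\step{Step 1. Reductions.} The left side of \eqref{eq:set} is at most $P(\cE_j)\le Ca$. So the bound is trivial if $T_ep\le CL$. Otherwise, by Lemma \ref{lem:ranks}(i) and Chernoff's bound, the number of measurements satisfies $N\ge T_ep/2$ w.h.p. Put $\eta=dL/N$, so that $1/T\le\eta\le2dL/(T_ep)$. The bound is again trivial if $a\le\eta$, and we assume that $a\ge\eta$.

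Let $\hat P$ be the empirical law of $W_1,\dots,W_N$. Apply (F1) and \eqref{eq:traces}, with a union bound over the values of $N$. W.h.p., every intersection $F$ of two members of $\cA$ satisfies
\begin{equation}\label{eq:vc}
|\hat P(F)^{1/2}-P(F)^{1/2}|\le C\sqrt\eta,\qquad\text{and so}\quad|\hat P(F)-P(F)|\le C\sqrt{a\eta}\quad\text{if }F\subset\cE_j .
\end{equation}

\step{Step 2. The profile is close to the score.} Fix $v\in\{0,1/T,\dots,1-1/T\}$. For $0\le l\le J$, the set $F_l=\cE_{l+1}\cup(\cE_l\cap\{g'>v\})$ is an upper set for $g'$, and so is $\cE_{l+1}$. Almost surely under $P$,
\begin{align*}
\one(g'>v)&=\sum_l\big[\one(Q'\le P(F_l))-\one(Q'\le P(\cE_{l+1}))\big],\\
\one(h'(Q')>v)&=\sum_l\big[\one(\bar Q'\le\hat P(F_l))-\one(\bar Q'\le\hat P(\cE_{l+1}))\big].
\end{align*}
On $\cE_j$ we have $Q'\le Ca$. By \eqref{eq:vc} and (F2), each of the $2\Lambda$ pairs of corresponding indicators differs on a subset of $\cE_j$ of measure at most $C\sqrt{a\eta}+1/T$. Averaging over $v$ gives
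\begin{equation}\label{eq:profile}
P\big[\one_A|h'(Q')-g'|\big]\le C\Lambda\sqrt{a\eta}.
\end{equation}

\step{Step 3. The score is accurate on the sample.} Condition on $(W_i,\zeta_i)_{i\ge1}$. Fix a value of $N$, a value of $\tau$, and sets $A\in\cA$ and $A'\in\cH$. Let $V_i$ stand either for $X_i$ or for $\one_{A'}(W_i)$. By Lemma \ref{lem:ranks}(ii), the variables $\one_A(W_i)Y_iV_i/(\gamma_i+\tau)$, $i\le N$, are independent. They lie in $[0,1/\tau]$, and their variances add up to at most $B(A,\tau)/\tau$. The mean of their sum differs from $\sum_i\one_A(W_i)\E[V_i\mid W_i]$ by at most $B(A,\tau)$.

Apply Bernstein's inequality, with a union bound over $N$, $\tau$ and the $T^{Cd}$ traces of $A$ and $A'$. W.h.p., each such sum deviates from its mean by at most
\[
C\big(\sqrt{B(A,\tau)\,dL/\tau}+dL/\tau\big)\le CB(A,\tau).
\]
Every $g\in\cG$ is an average of $T$ indicators of members of $\cH$. Hence, for all $A$, $\tau$ and $g\in\cG$,
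\[
\big|\Phi(A,\tau,g)-N\hat P[\one_A(f-g)]\big|\le CB(A,\tau).
\]
For $g=\bar f$, we have $N|\hat P[\one_A(f-g)]|\le1\le B(A,\tau)$. The minimum in \eqref{eq:score} is therefore at most $C$. Applying the last display to the minimizer $g'$, we obtain
\begin{equation}\label{eq:emp}
\big|\hat P[\one_A(f-g')]\big|\le CB(A,\tau)/N\qquad\text{for all }A\text{ and }\tau .
\end{equation}

\step{Step 4. From observed ranks to true ranks.} Let $\chi(x)=\tau p/(\psi(x)+\tau p)$, so that
\[
B(A,\tau)/N=\frac1N\sum_{i\le N}\one_A(W_i)\chi(U_i)+\frac\eta\tau .
\]
The function $\chi$ takes values in $[0,1]$ and is nondecreasing on each block. It is thus a nonnegative combination, with total weight at most $\Lambda$, of indicators of runs of cells $I$.

Suppose that $W_i\in\cE_j$ and $U_i\in I$, but $Q_i\notin I$. Then an endpoint $x$ of $I$ lies between $U_i$ and $Q_i$. On the event of Lemma \ref{lem:ranks}(iii), this implies
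\[
Q_i\le Ca\qquad\text{and}\qquad|\sqrt{Q_i}-\sqrt x|\le C\sqrt{L/i}.
\]
For fixed $x$ and $j$, these events are independent across $i$. By (F2), they have probabilities at most $C\sqrt{aL/i}$. Apply Chernoff's bound, with a union bound over $x$, $j$ and $N$. W.h.p., at most $C(\sqrt{aLN}+L)\le CN\sqrt{a\eta}$ of them occur for $i\le N$. Using \eqref{eq:vc} for $F=A\cap\{Q\in I\}$, we get
\[
\frac1N\#\{i\le N:W_i\in A,\ U_i\in I\}\le P(A\cap\{Q\in I\})+C\sqrt{a\eta}.
\]
Put $\Psi=P[\one_A/\psi(Q)]$. Summing over $I$ with the weights of $\chi$, and using $\chi\le\tau p/\psi$, yields
\begin{equation}\label{eq:B}
B(A,\tau)/N\le\tau p\Psi+\eta/\tau+C\Lambda\sqrt{a\eta}.
\end{equation}

\step{Step 5. Proof of \eqref{eq:set}.} The functions $\bar f$ and $g'$ are averages of indicators of members of $\cH$, and $|f-\bar f|\le1/T$. By \eqref{eq:vc}, we may replace $\hat P$ by $P$ in \eqref{eq:emp} at a cost of $C\sqrt{a\eta}$. With \eqref{eq:B}, this gives
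\[
\big|P[\one_A(f-g')]\big|\le C\big(\tau p\Psi+\eta/\tau+\Lambda\sqrt{a\eta}\big).
\]
Let $\tau^\ast=\sqrt{\eta/(p\Psi+a)}\le1$. If $\tau^\ast\ge1/T$, choose $\tau$ within a factor 2 of $\tau^\ast$ to obtain
\[
\big|P[\one_A(f-g')]\big|\le C\sqrt{\eta(p\Psi+\Lambda^2a)} .
\]
If $\tau^\ast<1/T$, this bound is trivial, since $\sqrt{\eta(p\Psi+a)}=\eta/\tau^\ast>1$. Finally, $\omega(Q)\ge1/(Ca)$ on $\cE_j$, so $\Psi\le CaP[\one_A\omega(Q)/\psi(Q)]$. Adding \eqref{eq:profile} and using $\eta\le2dL/(T_ep)$ proves \eqref{eq:set}.

\step{Step 6. From sets to policies.} The number of plays of $k$ without measurement is binomial with mean $T_eb_k$. By the Chernoff and Hoeffding bounds, the new estimate satisfies $|\hat\theta_k-\theta_k|\le C\sqrt{L/(T_eb_k)}$ w.h.p. Let $u$ be regular. Sum these bounds with weights $b_k^u$, and sum \eqref{eq:set} with weights $\lambda_{k,A}$. By \eqref{eq:value} and the Cauchy--Schwarz inequality,
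\[
|\hat\mu_{e+1}(u)-\mu(u)|\le C\sqrt{\frac{dL}{T_e}}\Big(\sum_kb_k^u+\sum_{k,A}\lambda_{k,A}\,a_k(A)\Big)^{1/2}\big(\Lambda^3\Gamma_e(u)\big)^{1/2}.
\]
Here we used $\sum_A\lambda_{k,A}\le\Lambda p_k^u$. The first bracket is at most $1+C\Lambda r$, which completes the proof.\ep

\medskip
The last lemma bounds the loss due to running $\rho_e$ on observed ranks instead of true ranks.

\begin{lemma}\label{lem:run}
For $t\le\min(T_e,T)$, the expected net reward of RAMP in the first $t$ rounds of epoch $e$ is at least $t\mu(u_e)-C\Lambda\sqrt{rKtL}$.
\end{lemma}

\noindent{\it Proof.} By Lemma \ref{lem:ranks}(i), costs and plays without measurement contribute exactly as under $u_e$. Fix an arm, and let $N$ be its number of measurements in these $t$ rounds. Consider the event that it has been measured exactly $i-1$ times before a given round. This event depends on the arm's stack only through $(U_j)_{j<i}$, so it is independent of $(W_i,X_i,U_i)$. Given this event, the expected reward from measuring and playing the arm in that round is $\E[\psi(U_i)f(Z_i)]$. Under $u_e$ it is $\E[\psi(Q_i)f(Z_i)]$.

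Use the decomposition of $\psi$ in \eqref{eq:layers}. By Lemma \ref{lem:ranks}(iii) and (F2), the loss is at most
\[
\sum_I\lambda_I\,\mathbb{P}(Q_i\in I,\ U_i\notin I)\le C\sqrt{L/i}\,\sum_I\lambda_I\sqrt{\sup I}.
\]
The failure probability $T^{-10}$ is absorbed because $\sup I\ge1/T$ and $i\le T$. Summed over the $t$ rounds, the probabilities of the conditioning events add up to $\mathbb{P}(N\ge i)/p$. Moreover, $\sum_i\mathbb{P}(N\ge i)/\sqrt i\le2\E\sqrt N\le2\sqrt{tp}$. By the Cauchy--Schwarz inequality and \eqref{eq:layers}, the total loss over all arms is at most
\[
C\sqrt{tL}\sum_{k,I}\lambda_{k,I}\sqrt{\frac{\sup I}{p_k}}\le C\sqrt{tL}\,\sqrt{K\Lambda}\,\sqrt{\Lambda r}.
\]
\ep

\subsection{The induction}

\noindent{\it Proof of Theorem \ref{thm:upper}.} Write $\Delta(u)=\mu^\star-\mu(u)\ge0$ and $G_e(u)=\alpha\varepsilon_e\Gamma_e(u)$. By the definitions of $\delta_e$, $\varepsilon_e$ and $\alpha$, we have $\Lambda^4rdL/(T_e\alpha\varepsilon_e)=C\delta_e$. The conclusion of Lemma \ref{lem:accuracy} therefore implies that, for a universal constant $C_1$ and all regular $u$,
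\begin{equation}\label{eq:acc}
|\hat\mu_{e+1}(u)-\mu(u)|\le C_1\sqrt{\delta_eG_e(u)}\le G_e(u)/8+2C_1^2\delta_e .
\end{equation}
Put $\beta=12C_1^2+6$ and $y_e=(\beta/4+3C_1^2)\delta_e$, so that $2y_e+3\delta_e=\beta\delta_e$. Suppose that \eqref{eq:acc} holds for all epochs before $e$. We prove by induction that, for all regular $u$,
\begin{equation}\label{eq:ind}
|\hat\mu_e(u)-\mu(u)|\le\Delta(u)/4+y_e .
\end{equation}
For $e=1$, the left side is at most $1\le\delta_1\le y_1$. Assume that \eqref{eq:ind} holds for $e$. Since $u_e$ is regular, we have
\[
\hat\mu_e(u_e)\le\mu^\star-\tfrac34\Delta(u_e)+y_e,\qquad\hat\mu_e(u)\ge\mu^\star-\tfrac54\Delta(u)-y_e\quad\text{for all regular }u .
\]
Insert these bounds in Lemma \ref{lem:plan}, and use $\Delta(u^\circ)\le1/T\le\delta_e$. This gives
\begin{equation}\label{eq:key}
\tfrac34\Delta(u_e)+G_e(u)\le\tfrac54\Delta(u)+\beta\delta_e\qquad\text{for all regular }u .
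\end{equation}
Combining \eqref{eq:key} with \eqref{eq:acc} and $\delta_e=\sqrt2\,\delta_{e+1}$ yields \eqref{eq:ind} for $e+1$. The induction is complete. Taking $u=u^\circ$ in \eqref{eq:key}, we conclude that $\Delta(u_e)\le C\delta_e$.

Call epoch $e$ {\it good} if Lemma \ref{lem:tiers} holds and \eqref{eq:acc} holds for all earlier epochs. This is determined at the start of the epoch. By Lemma \ref{lem:run}, the conditional expected regret of a good epoch, complete or not, is at most
\[
T_e\Delta(u_e)+C\Lambda\sqrt{rKT_eL}\le C\Lambda^3\sqrt{rdKLT_e}.
\]
With probability at least $1-1/T$, all epochs are good. The other epochs thus contribute at most $1+c_{\max}$ to the expected regret. Since $T_e=2^e\le2T$ for every epoch that starts, the bounds for the good epochs add up to at most $C\Lambda^3\sqrt{rdKLT}$. Adding the regret of the initial phase proves the theorem.\ep

\end{document}
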